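# Term-by-term estimation of a continuous-discrete density: the exact price of adaptation over sparse Besov balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chesneau, Dewan and Doosti estimate a competing risks density by thresholding, one at a time, the two dimensional wavelet coefficients of a step function. We determine how far this scheme can be improved when the basis and the rules are chosen freely and the estimate is averaged over each step. The number of causes is fixed, the failure time has a bounded density, and smoothness is measured cause by cause. We consider bases satisfying a stability condition and rules with a bounded Lipschitz constant. For $1\le p<2$, every such estimator whose $\mathbb L_2$ risk at the uniform density is polynomially smaller than $n^{-2s/(2s+1)}$ has maximal risk at least of order $n^{-2s/(2s+1)}(\ln n)^{(2-p)/(p(2s+1))}$ over a ball of $B^s_{p,r}$. An explicit estimator of the same type attains this bound for all $p\in[1,2)$ and all $s\ge1/p$ below a prescribed order. Thus the best term-by-term rate is exactly the rate of block James–Stein thresholding. Monotone rules with jumps of at most the usual size lose the full factor $(\ln n)^{2s/(2s+1)}$.

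**Key words and phrases:** Density estimation, competing risks, adaptivity, lower bounds, tight frames, block thresholding.

## 1 Introduction

Many data sets record a continuous variable together with a label, such as the time and the cause of a failure. Kernel estimators of the joint density were studied by Li and Racine (2003), and minimax rates by Efromovich (2011) and Norets and Pelenis (2018).

Chesneau, Dewan and Doosti (2011), referred to below as CDD, proposed a wavelet approach. They spread each label over a unit interval, expand the resulting step function in a two dimensional basis, and apply hard thresholding. Their risk bound is $(\ln n/n)^{2s/(2s+1)}$, as in Donoho *et al.* (1996). Hu *et al.* (2018) studied the same model under $\mathbb L_p$ risks. CDD leave open whether the BlockJS rule of Cai (1999) would improve their procedure. In one dimensional regression, BlockJS attains the rate

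$$\rho_n(s,p)=n^{-2s/(2s+1)}(\ln n)^{(2-p)_+/(p(2s+1))}.\tag{1.1}$$

The closest earlier lower bound is due to Cai (2008). In the Gaussian sequence model, an adaptive estimator that treats the coefficients of an orthonormal wavelet basis separately must lose the factor $(\ln n)^{2s/(2s+1)}$. That theorem does not settle the matter here. Once restricted to step functions, the basis of CDD becomes a highly redundant tight frame, with about $2^{2j}$ coefficients at level $j$ for about $2^j$ unknowns. In a frame, the errors made on different coefficients can cancel. Raphan and Simoncelli (2008) and Hel-Or and Ben-Artzi (2020) exploit this in image denoising.

In this paper we find exactly what such cancellations can achieve in the sparse case $p<2$, for stable bases and uniformly Lipschitz rules. Whatever the redundancy, an adaptive estimator of this type cannot beat (1.1). Conversely, one such estimator attains (1.1) for $s\ge1/p$ below a prescribed order, and so goes below the bound valid in an orthonormal wavelet basis. We also show that the usual monotone rules gain nothing from a change of stable basis.

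Section 2 describes the model and Section 3 the bases. The estimators are defined in Section 4, and the theorems are stated in Section 5. Section 6 contains the proofs, and an appendix recalls three classical inequalities.

## 2 Competing risks

We observe $n$ i.i.d. copies $X_i=(T_i,\delta_i)$ of a failure time $T\in[0,1]$ and a cause $\delta\in\{1,\dots,m\}$, with $m$ fixed. The sub-densities are $f(t,v)$, and $g=\sum_vf(\cdot,v)$ is the density of $T$. We write

$$\langle h_1,h_2\rangle=\sum_{v=1}^m\int_0^1h_1(t,v)h_2(t,v)\,dt,\qquad R_n(\tilde f,f)=E_f\|\tilde f-f\|^2,$$

where $\|\cdot\|$ is the associated norm. We set $N=nm$ and denote the uniform density by $f_0=1/m$.

Fix a known $Q\ge2$. For $s>0$, $p,r\in[1,\infty]$ and $M\ge2$, let $\mathcal F^s_{p,r}(M)$ be the set of densities satisfying the following assumptions:

- $g\le Q$;
- $\|f(\cdot,v)\|_{B^s_{p,r}}\le M$ for every $v$.

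The Besov norm on $[0,1]$ is the $\mathbb L_p$ norm plus the usual seminorm defined by moduli of smoothness.

The step function of a function $h$ is

$$h_*(t,\delta)=\sum_{v=1}^mh(t,v)\mathbf 1_{\{v-1/2\le\delta<v+1/2\}},$$

extended by zero to $\mathbb R^2$. CDD assume that $f_*$ lies in a two dimensional Besov ball. With the usual Besov norms, this implies our smoothness assumption, but it also forces $s\le1/p$. Indeed, $f_*$ jumps across some line $\delta=v-1/2$, so its differences of any order with a small vertical step $h$ have $\mathbb L_p$ norm at least $ch^{1/p}$. In particular, no density then falls in the case $\{p<2,\ s>2/p\}$ of their Theorem 5.2. This is why we measure smoothness cause by cause.

## 3 Two dimensional bases

Let $(\Psi_a)_{a\in A}$ be a finite part of an orthonormal basis of $\mathbb L_2(\mathbb R^2)$, and set

$$u_a(t,v)=\int_{v-1/2}^{v+1/2}\Psi_a(t,\delta)\,d\delta,\qquad t\in[0,1].$$

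Since $\langle u_a,h\rangle=\iint\Psi_ah_*$, Bessel's inequality gives

$$\sum_{a\in A}\langle u_a,h\rangle^2\le\|h\|^2\quad\text{for all }h.\tag{3.1}$$

Conversely, every finite family satisfying (3.1) arises in this way, by Naimark's dilation. Its Gram matrix satisfies $\Gamma\le I$, and one takes
$$\Psi_a=(u_a)_*+\sum_{a'}\big((I-\Gamma)^{1/2}\big)_{a,a'}\,\Xi_{a'},$$
where the $\Xi_{a'}$ are orthonormal and orthogonal to all step functions.

Our example is built from the multiwavelets of Alpert (1993). Fix an integer $\ell\ge1$. There are functions $\psi^1,\dots,\psi^\ell$ supported in $[0,1]$, and polynomial of degree less than $\ell$ on each half, with the following property. The functions $\psi^q_{j,k}=2^{j/2}\psi^q(2^j\cdot-k)$, for $j\ge0$ and $0\le k<2^j$, form an orthonormal basis of the orthogonal complement of the polynomials of degree less than $\ell$. For $s<\ell$ we have the standard bound

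$$\Big(\sum_k\Big|\int h\,\psi^q_{j,k}\Big|^p\Big)^{1/p}\le C2^{-j(s+1/2-1/p)}\|h\|_{B^s_{p,r}}.\tag{3.2}$$

Let $J$ satisfy $n^{2/3}\le2^J<2n^{2/3}$. For $j<J$ and $q\le\ell$, the *block* $(j,q)$ consists of the $d=m2^j$ functions
$$e_l(t,v')=\psi^q_{j,k}(t)\mathbf 1_{\{v'=v\}},\qquad l=(k,v).$$
Their supports are disjoint and have measure at most $m/d$, and $|e_l|\le C\sqrt d$.

We attach $n$ *copies* to each block. Let $\mathsf r_i(t)$ be $1$ or $-1$ according as the $i$th binary digit of $t$ is $0$ or $1$. For each block and each $\nu\in\{1,\dots,n\}$, choose a set $I$ of $2\ell$ integers larger than $J$, all these sets being disjoint. Put
$$e_{l,\nu}=e_l\prod_{i\in I}\mathsf r_i.$$

On a dyadic interval of length $2^{-J}$, the variable $t$ is an affine function of the independent signs $\mathsf r_i$, $i>J$. A product of at least $2\ell$ distinct such signs is therefore orthogonal there to all polynomials of degree at most $2\ell-2$. Hence the blocks and their copies together form an orthonormal family. This family is orthogonal to the functions that are polynomials of degree less than $\ell$ for each cause. Note also that $e_{l,\nu}^2=e_l^2$.

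## 4 Estimators

A *term-by-term estimator* has the form

$$\tilde f=\sum_{a\in A}\eta_a(\hat\beta_a)\,u_a,\qquad \hat\beta_a=\frac1n\sum_{i=1}^n\int_{\delta_i-1/2}^{\delta_i+1/2}\Psi_a(T_i,\delta)\,d\delta=\frac1n\sum_{i=1}^nu_a(X_i).\tag{4.1}$$

The basis, the set $A$ and the rules $\eta_a:\mathbb R\to\mathbb R$ are deterministic and may depend on $n$. There is no limit on the size of $A$.

The $\hat\beta_a$ are the coefficient estimators of CDD, and $\tilde f$ is the average over each step of $\hat f=\sum_a\eta_a(\hat\beta_a)\Psi_a$. Averaging is an orthogonal projection that fixes $f_*$, so $\tilde f$ is never worse than $\hat f$.

Let $\bar u_a=\langle u_a,f_0\rangle$ and $\sigma_a=\|u_a-\bar u_a\|$. We use the following conditions, in which $K\ge1$ does not depend on $n$.

**(S) Stability.** The $u_a$ are bounded. There is a fixed nonzero $C^\infty$ function $b$, supported in $(0,1)$ and with $\int b=0$, such that, with $b_{D,k}(t,v)=b(Dt-k)$,
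$$\Lambda_n=\max_{1\le D\le n}\ \max_{0\le k<D}\ \sum_{a\in A}\|u_a\|_\infty|\langle u_a,b_{D,k}\rangle|\le n^{o(1)}.$$

**(L) Lipschitz rules.** Every $\eta_a$ is $K$-Lipschitz.

**(M) Monotone rules.** Whenever $\sigma_a>0$ and $x\le y$,
$$0\le\eta_a(y)-\eta_a(x)\le K\big(y-x+\sigma_a\sqrt{\ln n/n}\big).$$

The hard thresholding estimator of CDD with Daubechies wavelets satisfies (S) and (M). For (S), we have $\|u_a\|_\infty\le C$, and $(b_{D,k})_*$ has uniformly bounded variation. Its wavelet coefficients thus have bounded $\ell_1$ norm at each level, and $\Lambda_n=O(\ln n)$. For (M), the numbers $2^{j/2}\|u_a\|$ take finitely many values, because the steps have dyadic endpoints. At all but finitely many levels, $u_a$ has such a small support that $\sigma_a\ge\|u_a\|/2$. So $\sigma_a=0$ or $\sigma_a\ge c2^{-j/2}$, while the threshold is of order $2^{-j/2}\sqrt{\ln n/n}$.

We now construct our example. Put $\lambda=\sqrt{20mQ\ln n}$. Fix an odd $2\pi$-periodic $C^\infty$ function $\varpi$ with $\varpi(t)=t$ on $[-1,1]$, and write
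$$\varpi(t)=\sum_{i\ge1}w_i\frac{\sin(it)}i,\qquad\sum_i|w_i|<\infty.$$

For a given block, define $y\in\mathbb R^d$ and $z\in\mathbb R^{nd}$ by
$$y_l=\frac{\sqrt N}n\sum_{i=1}^ne_l(X_i),\qquad z_{l,\nu}=\frac{\sqrt N}n\sum_{i=1}^ne_{l,\nu}(X_i).$$

For $x\in[1/\lambda,1]$, let $\chi_x(y)$ be the average of $\cos(xy_l)$ over the coordinates of $y$, and define $\chi_x(z)$ likewise. Put $B=\lceil x^{-2}\rceil$, so that $1\le Bx^2\le2$, and

$$F_x(y,z)=e^{Bx^2/2}\,\frac d{x^2}\left(\frac{\chi_x(y)^{B+1}}{B+1}-\chi_x(y)\chi_x(z)^B\right).$$

With $\varpi$ applied coordinatewise, set

$$G(y,z)=\big(y-\lambda\varpi(y/\lambda),\,0\big)+\sum_{1\le i\le\lambda}w_i\nabla F_{i/\lambda}(y,z).\tag{4.2}$$

The estimator $\tilde f^G$ has coefficient vector $N^{-1/2}G(y,z)$ on each block and its copies. The $m\ell$ coefficients of the polynomial part are estimated by empirical means. The construction does not use $s$, $p$, $r$ or $M$.

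To see the idea, write $S_x(y)=(x^{-1}\sin(xy_l))_l$. Then

$$\lambda\varpi(y/\lambda)=\sum_{i\ge1}w_iS_{i/\lambda}(y),\qquad\nabla_yF_x=e^{Bx^2/2}\big(\chi_x(z)^B-\chi_x(y)^B\big)S_x(y).\tag{4.3}$$

When the block carries little signal, the two powers nearly cancel and $G$ acts as a thresholding rule. A few very large coefficients cannot disturb this, since the cosine is bounded. When the signal is widespread, the sum in (4.2) restores what thresholding removed. The copies supply the unknown noise variances, in the spirit of the wild bootstrap. Measuring the amount of signal by an empirical characteristic function is an idea used by Jin (2008).

The next three lemmas hold for all large $n$ and are proved in Section 6.

**Lemma 4.1** *The estimator $\tilde f^G$ is of the form (4.1). It satisfies (L), and it satisfies (S) with $\Lambda_n=O((\ln n)^3)$.*

For a given block, put
$$\theta=E_fy,\qquad\mathcal E=\frac1d\sum_l\min(\theta_l^2,\lambda^2),\qquad V_l=m\langle e_l^2,f\rangle,\qquad\kappa_x=\frac1d\sum_le^{-x^2V_l/2}.$$

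**Lemma 4.2** *If $g\le Q$ and $x\in[1/\lambda,1]$, then*
$$\operatorname{Var}\chi_x(y)\le\frac Cd,\qquad|E\chi_x(y)-\kappa_x|\le C\Big(x^2\mathcal E+\frac1{\sqrt d}\Big),\qquad E(\chi_x(z)-\kappa_x)^2\le\frac Cd.$$

For the upper bound we consider the range

$$r\ge1,\qquad s<\ell,\qquad\{p\in[1,2)\text{ and }s\ge1/p\}\ \text{ or }\ \{p\ge2\text{ and }s\ge1/4\}.\tag{4.4}$$

**Lemma 4.3** *Under (4.4), uniformly over $f\in\mathcal F^s_{p,r}(M)$ and over the blocks, the Euclidean error satisfies*
$$E|G(y,z)-(\theta,0)|^2\le C\big(d\min(1,\mathcal E)+\lambda^6\big).$$

## 5 Results

### 5.1 Theoretical results

The lower bounds require only a weak form of adaptivity:

$$R_n(\tilde f,f_0)=O(n^{-\gamma})\quad\text{for some }\gamma>\frac{2s}{2s+1}.\tag{5.1}$$

This holds as soon as $\tilde f$ attains the rate $n^{-2s_1/(2s_1+1)}$, up to logarithms, on a single ball of smoothness $s_1>s$.

**Theorem 5.1 (Lower bound for Lipschitz rules)** *Let $s>0$, $p\in[1,2)$ and $r\ge1$. Let $\tilde f$ be a term-by-term estimator satisfying (S), (L) and (5.1). Then there is a constant $c>0$ such that, for all large $n$,*
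$$\sup_{f\in\mathcal F^s_{p,r}(M)}R_n(\tilde f,f)\ge c\,n^{-2s/(2s+1)}(\ln n)^{(2-p)/(p(2s+1))}.$$

The proof places one coefficient of size about $\sqrt{\ln n/n}$ at random in each group of about $\ln n$ coefficients. Condition (5.1) forces the estimator to ignore such a coefficient when it is alone. The other coefficients move each $\hat\beta_a$ too little to change this.

**Theorem 5.2 (Upper bound for $\tilde f^G$)** *The term-by-term estimator $\tilde f^G$ satisfies (S), (L) and $R_n(\tilde f^G,f_0)=O((\ln n)^4/n)$. Under (4.4), there is a constant $C>0$ such that, for all large $n$,*
$$\sup_{f\in\mathcal F^s_{p,r}(M)}R_n(\tilde f^G,f)\le C\rho_n(s,p).$$

Consequently, for $p\in[1,2)$ and $s\ge1/p$, the rate (1.1) is the exact optimal order among term-by-term estimators satisfying (S), (L) and (5.1).

**Theorem 5.3 (Lower bound for monotone rules)** *Let $s>0$ and $p,r\ge1$. Let $\tilde f$ be a term-by-term estimator satisfying (S), (M) and (5.1). Then there is a constant $c>0$ such that, for all large $n$,*
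$$\sup_{f\in\mathcal F^s_{p,r}(M)}R_n(\tilde f,f)\ge c\Big(\frac{\ln n}n\Big)^{2s/(2s+1)}.$$

### 5.2 Comments

For $p<2$ and $s>1/p$, the exponent of the logarithm in (1.1) lies strictly between $0$ and $2s/(2s+1)$. The value $0$ is attained adaptively by unrestricted methods such as model selection (see Massart (2007)). By Theorem 5.3, the value $2s/(2s+1)$ in the bound of CDD cannot be lowered by another stable basis, or by other rules satisfying (M), without giving up adaptivity. The gain in Theorem 5.2 comes from rules that are not monotone.

Conditions (S) and (L) are both used in the proof of Theorem 5.1. We make no claim about rules whose Lipschitz constants grow with $n$, or about thresholds selected from the data. Written in the form (4.1), $\tilde f^G$ has $n^{O(\ln n)}$ terms, although (4.2) gives their sum in closed form. It is meant to show that the lower bound is sharp, and we do not propose it for practical use.

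## 6 Proofs

**Notations.** The constants $C$ and $c$ do not depend on $n$, on the block, on $x$, on $a$, or on $f$ within the class. Throughout, $n$ is large and $|\cdot|$ is the Euclidean norm.

**Proof of Lemma 4.1.** Different blocks, with their copies, span orthogonal spaces. The polynomial part is of the form (4.1) with identity rules, and contributes $O(1)$ to $\Lambda_n$. So we consider one block.

For $\zeta\in\mathbb R^{d+nd}$, let $U(\zeta)$ be the function with coefficients $\zeta$ on $(e_l,e_{l,\nu})$. Suppose that

$$G(y,z)=\sum_aH_a\big(\zeta_a\cdot(y,z)\big)\zeta_a,\qquad\sum_aL_a\zeta_a\zeta_a^\top\le KI,\tag{6.1}$$

where $H_a$ is $L_a$-Lipschitz and $L_a>0$. Put $t_a=\sqrt{L_a/K}$ and
$$u_a=t_aU(\zeta_a),\qquad\eta_a(\beta)=\frac{H_a(\sqrt N\beta/t_a)}{t_a\sqrt N}.$$
Then (3.1) holds, $\eta_a$ is $K$-Lipschitz, and $\sum_a\eta_a(\hat\beta_a)u_a=N^{-1/2}U(G(y,z))$.

We now establish (6.1). The first term of (4.2) has this form with coordinate vectors $\zeta_a$ and $L_a=\|1-\varpi'\|_\infty$. Next consider
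$$P_1=\frac{d\,\chi_x(y)^{B+1}}{x^2(B+1)},\qquad P_2=\frac{d\,\chi_x(y)\chi_x(z)^B}{x^2}.$$
By the product formula for cosines, each of these is a finite sum $\sum_a\alpha_a\cos(\zeta_a\cdot(y,z))$. Here $\alpha_a>0$, and $\zeta_a/x$ is an integer vector of $\ell_1$ norm at most $B+1$. The gradient has the form in (6.1), with $H_a=-\alpha_a\sin$ and $L_a=\alpha_a$.

The matrix $\sum_a\alpha_a\zeta_a\zeta_a^\top$ is minus the Hessian at the origin. It equals $\operatorname{diag}(I_d,0)$ for $P_1$ and $\operatorname{diag}(I_d,(B/n)I_{nd})$ for $P_2$. Since $B\le n$ and $e^{Bx^2/2}\le e$, (6.1) holds with
$$K=1+\|1-\varpi'\|_\infty+2e\sum_i|w_i|.$$

It remains to check (S), for which any $b$ will do. Let $h=b_{D,k}$. Each $e_l$ has zero integral and $\mathbb L_1$ norm at most $2^{-j/2}$. So $|\langle e_l,h\rangle|$ is at most $2^{-j/2}$ times the oscillation of $h$ on the support of $e_l$. Hence $\sum_l|\langle e_l,h\rangle|\le C2^{-j/2}$, and the same holds for each copy.

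We have $\|U(\zeta_a)\|_\infty\le C2^{j/2}|\zeta_a|_1$. By integrality, every coordinate $o$ satisfies $|\zeta_a|_1|\zeta_{a,o}|\le C\lambda^2\zeta_{a,o}^2$. The diagonal entries $\sum_aL_a\zeta_{a,o}^2$ are at most $K$ on the block and at most $C\lambda^2/n$ on the copies. Therefore
$$\sum_a\|u_a\|_\infty|\langle u_a,h\rangle|\le C\lambda^22^{j/2}\Big(\sum_l|\langle e_l,h\rangle|+\frac{\lambda^2}n\sum_{l,\nu}|\langle e_{l,\nu},h\rangle|\Big)\le C\lambda^4.$$
There are $O(\ln n)$ blocks, which gives the bound on $\Lambda_n$. •

**Proof of Lemma 4.2.** Changing one observation changes at most two coordinates of $y$, each by at most $C\sqrt{d/n}$. It thus changes $\chi_x(y)$ by at most $C/\sqrt{nd}$. The Efron–Stein inequality gives the variance bound.

Write $y_l=\theta_l+\xi_l$. Then $\xi_l$ is $n^{-1/2}$ times a sum of $n$ independent copies of $W=\sqrt m\,(e_l(X_1)-\langle e_l,f\rangle)$. Since $f\le Q$, we have $\langle e_l,f\rangle^2\le C/d$, and

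$$|W|\le C\sqrt d,\qquad EW^2\le V_l\le mQ,\qquad EW^2=V_l+O(1/d).\tag{6.2}$$

In particular $|EW^3|\le C\sqrt d$ and $EW^4\le Cd$. A Taylor expansion gives
$$n\log Ee^{\mathrm ixW/\sqrt n}=-\frac{x^2V_l}2+\mathrm i\varsigma_l+O\Big(\frac1d+\frac dn\Big),$$
where $\varsigma_l$ is real and $\varsigma_l^2\le Cd/n$. Hence
$$E\cos(xy_l)=e^{-x^2V_l/2}\cos(x\theta_l+\varsigma_l)+O(1/d+d/n).$$

Since $x\ge1/\lambda$,
$$1-\cos(x\theta_l+\varsigma_l)\le2\min(1,x^2\theta_l^2)+\varsigma_l^2\le2x^2\min(\theta_l^2,\lambda^2)+\varsigma_l^2.$$
Moreover $d/n\le Cd^{-1/2}$, because $d\le mn^{2/3}$. Averaging over $l$ proves the second bound.

Both bounds also apply to each copy, with the same $\kappa_x$, because $e_{l,\nu}^2=e_l^2$. By Bessel's inequality, the average over $\nu$ of the corresponding quantities $\mathcal E$ is at most $N\|f\|^2/(nd)\le mQ/d$. Averaging over $\nu$ gives the third bound. •

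**Proof of Lemma 4.3.** Each of the $nd$ coordinates of $\nabla_zF_x$ is at most $eB/(nx)$ in absolute value. So the $z$-part of $G$ has squared norm at most $Cd\lambda^6/n\le C\lambda^6$. Denote the $y$-part by $G_1$. Sums over $i$ are handled below by Minkowski's inequality and $\sum_i|w_i|<\infty$.

*The case $\mathcal E\le1$.* By (6.2), $E\xi_l^4\le C$. Bernstein's inequality gives
$$P(|\xi_l|>\lambda/2)\le2\exp\Big(-\frac{\lambda^2}{8(mQ+C\lambda n^{-1/6})}\Big)\le\frac2{n^2}.$$

The quantity $|y_l-\lambda\varpi(y_l/\lambda)-\theta_l|$ is always at most $|\xi_l|+C\lambda$. It equals $|\theta_l|$ when $|\theta_l|$ and $|\xi_l|$ are both at most $\lambda/2$. With the Cauchy–Schwarz inequality, this gives

$$E|y-\lambda\varpi(y/\lambda)-\theta|^2\le Cd\mathcal E+Cd/n.\tag{6.3}$$

Each coordinate of $S_x(y)$ is bounded by $\min(|y_l|,\lambda)\le\min(|\theta_l|,\lambda)+|\xi_l|$. Thus $|S_x(y)|^2\le d\lambda^2$ and $E|S_x(y)|^2\le Cd$. By Lemma 4.2,
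$$|\chi_x(z)^B-\chi_x(y)^B|\le B|\chi_x(z)-\chi_x(y)|\le C\mathcal E+B\Delta,$$
for a random variable $\Delta\ge0$ with $E\Delta^2\le C/d$. Then (4.3) gives $E|\nabla_yF_x|^2\le C(d\mathcal E^2+\lambda^6)$. Together with (6.3), we obtain $E|G_1-\theta|^2\le C(d\mathcal E+\lambda^6)$.

*The case $\mathcal E>1$.* Since $E|y-\theta|^2\le Cd$, it suffices to prove $E|G_1-y|^2\le C(d+\lambda^6)$. By (4.3), with $x=i/\lambda$ in each term,

$$G_1-y=-\sum_{i>\lambda}w_iS_x(y)-\sum_{i\le\lambda}w_ie^{Bx^2/2}\chi_x(y)^BS_x(y)+\sum_{i\le\lambda}w_i\big(e^{Bx^2/2}\chi_x(z)^B-1\big)S_x(y).$$

In the first sum $x>1$, so $|S_x(y)|^2\le d$.

For the second sum, Jensen's inequality gives $|S_x(y)|^2\le dx^{-2}(1-\chi_x(y)^2)$. Since $t^B(1-t)\le1/B$ on $[0,1]$, we get $\chi_x(y)^{2B}|S_x(y)|^2\le d$.

For the third sum, let $g_j$ be the average of $g$ on the dyadic intervals of length $2^{-j}$, and let $\{\cdot\}$ denote the fractional part. Since $\int(\psi^q)^2=\int g=1$,
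$$\frac1d\sum_lV_l-1=\int_0^1\big(\psi^q(\{2^jt\})^2-1\big)\big(g(t)-g_j(t)\big)\,dt.$$
Under (4.4), $B^s_{p,r}$ embeds in $B^{1/4}_{2,\infty}$, so the right side is $O(d^{-1/4})$. Expanding the exponentials gives $|\kappa_x-e^{-x^2/2}|\le C(x^2d^{-1/4}+x^4)$.

Using $|S_x(y)|^2\le d/x^2$ and Lemma 4.2, we conclude that
$$E\big|\big(e^{Bx^2/2}\chi_x(z)^B-1\big)S_x(y)\big|^2\le\frac{CdB^2}{x^2}\Big(\frac1d+\frac{x^4}{\sqrt d}+x^8\Big)\le C\big(\lambda^6+\lambda^2\sqrt d+d\big).$$
Finally, $\lambda^2\sqrt d\le\lambda^4+d$. •

**Preparation for the lower bounds.** Let $D=n^{1/(2s+1)+o(1)}$ be an integer and put $\varphi_k=b_{D,k}/\|b_{D,k}\|$ for $0\le k<D$. These functions are orthonormal and orthogonal to the constants. From now on, $\theta$ denotes a vector of $\mathbb R^D$ with $\max_k|\theta_k|\le\sqrt{\ln n}$, and
$$f_\theta=f_0+N^{-1/2}\sum_k\theta_k\varphi_k.$$
Then $f_\theta$ is a density, and $1/2\le mf_\theta\le3/2$.

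The bumps are smooth and have disjoint supports. So the $\mathbb L_p$ modulus of smoothness of their sum, of any order $\ell'>s$ and at step $t$, is at most $C\min(1,(Dt)^{\ell'})$ times its $\mathbb L_p$ norm. Hence

$$f_\theta\in\mathcal F^s_{p,r}(M)\quad\text{whenever}\quad D^{s+1/2-1/p}\,n^{-1/2}\,|\theta|_p\le c_1,\tag{6.4}$$

for a constant $c_1>0$.

Put $c_{a,k}=\langle u_a,\varphi_k\rangle$ and $c_a=(c_{a,k})_k$. By (3.1) and Bessel's inequality,

$$\sum_ac_{a,k}^2\le1,\qquad|c_a|\le\sigma_a.\tag{6.5}$$

Indices with $\sigma_a=0$ have $c_a=0$ and are omitted below. With $Z$ standard normal, define
$$h_a(t)=\sqrt N\,\eta_a\big(\bar u_a+t/\sqrt N\big),\qquad\mu_a(t)=Eh_a(t+\sigma_aZ),\qquad\mathcal M_k(\theta)=\sum_ac_{a,k}\,\mu_a(c_a\cdot\theta).$$

Let $\mathbf 1_k$ be the $k$th coordinate vector. Fix $\varepsilon>0$ with
$$2\varepsilon<\min\Big(\frac{2s}{2s+1},\ \gamma-\frac{2s}{2s+1}\Big).$$

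**Lemma 6.1** *Assume (S), (5.1), and either (L) or (M). For $|t|\le\sqrt{\ln n}$,*

$$\sum_k|\mathcal M_k(t\mathbf 1_k)|\le2De^{t^2/2}n^{-\varepsilon}.\tag{6.6}$$

*If $\theta$ is random with $E\theta_k\theta_{k'}=0$ for $k\ne k'$, then*

$$N\,ER_n(\tilde f,f_\theta)\ge E|\theta|^2-2\sum_kE\,\theta_k\mathcal M_k(\theta)-2Dn^{-\varepsilon}\sqrt{\ln n}.\tag{6.7}$$

**Proof of Lemma 6.1.** Put $Y_a=\sqrt N(\hat\beta_a-\bar u_a)$ and
$$\hat\theta_k=\sqrt N\langle\tilde f,\varphi_k\rangle=\sum_ac_{a,k}h_a(Y_a).$$
We first show that, for $\theta$ as in the second statement,

$$E\,\big|E_{f_\theta}\hat\theta_k-\mathcal M_k(\theta)\big|\le C\Lambda_n\ln n\,\sqrt{D/n}.\tag{6.8}$$

A $K$-Lipschitz rule is the difference of two rules satisfying (M) with constant $2K$. So it suffices to prove (6.8) under (M).

Under $f_\theta$, the variable $Y_a$ has mean $c_a\cdot\theta$ and variance
$$\sigma_{a,\theta}^2=\sigma_a^2+\sqrt{m/n}\sum_k\theta_k\langle(u_a-\bar u_a)^2,\varphi_k\rangle-\frac{(c_a\cdot\theta)^2}n.$$
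We also have $\sigma_{a,\theta}^2=\min_t\langle(u_a-t)^2,mf_\theta\rangle$, so $\sigma_{a,\theta}^2/\sigma_a^2\in[1/2,3/2]$. The orthogonality of the $\theta_k$, Bessel's inequality and $\sigma_a\le\sqrt m\|u_a\|_\infty$ give

$$E|\sigma_{a,\theta}^2-\sigma_a^2|\le C\sqrt{\ln n/n}\;\|u_a\|_\infty\sigma_a.\tag{6.9}$$

Apply the non-uniform Berry–Esseen inequality, and then the mean value theorem in the variance. The distribution functions of $Y_a$ and of $c_a\cdot\theta+\sigma_aZ$, and also their left limits, differ at $t$ by at most
$$C\left(\frac{\|u_a\|_\infty}{\sigma_a\sqrt n}+\frac{|\sigma_{a,\theta}^2-\sigma_a^2|}{\sigma_a^2}\right)\left(1+\frac{|t-c_a\cdot\theta|}{\sigma_a}\right)^{-3}.$$

By (M), the measure $dh_a$ gives mass at most $C\sigma_a\sqrt{\ln n}$ to each interval of length $\sigma_a$. Integrating against $dh_a$ and using (6.9), we get
$$E\,\big|E_{f_\theta}h_a(Y_a)-\mu_a(c_a\cdot\theta)\big|\le C\|u_a\|_\infty\frac{\ln n}{\sqrt n}.$$
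By (S), $\sum_a|c_{a,k}|\,\|u_a\|_\infty\le C\Lambda_n\sqrt D$. This proves (6.8), whose right side is at most $n^{-\varepsilon}$.

Inequality (6.7) now follows from
$$N\|\tilde f-f_\theta\|^2\ge|\hat\theta-\theta|^2\ge|\theta|^2-2\,\theta\cdot\hat\theta.$$

For (6.6), we change measure as in Brown and Low (1996) and Cai (2008). Under $f_0$, the likelihood ratio of the sample for $f_{t\mathbf 1_k}$ has second moment $(1+t^2/n)^n\le e^{t^2}$. Hence
$$|E_{f_{t\mathbf 1_k}}\hat\theta_k|\le e^{t^2/2}\big(E_{f_0}\hat\theta_k^2\big)^{1/2}.$$
By (5.1), $\sum_kE_{f_0}\hat\theta_k^2\le NR_n(\tilde f,f_0)\le Dn^{-2\varepsilon}$. We sum over $k$, use the Cauchy–Schwarz inequality, and apply (6.8) to the deterministic vector $\theta=t\mathbf 1_k$. •

**Proof of Theorem 5.1.** Put $\tau=\sqrt{\varepsilon\ln n}$ and $L=\lceil4K\tau^2\rceil$. Let $D$ be the largest multiple of $L$ not exceeding $c_0n\rho_n(s,p)$.

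Split the $D$ indices into groups of size $L$. Independently in each group, choose one index uniformly and give it the value $\pm\tau$ with a fair sign. All other coordinates of $\theta$ are zero. Then $E\theta_k\theta_{k'}=0$ for $k\neq k'$, and $|\theta|^2=D\tau^2/L$. Moreover,
$$D^{s+1/2-1/p}n^{-1/2}|\theta|_p=D^{s+1/2}n^{-1/2}\tau L^{-1/p}\le Cc_0^{s+1/2}.$$
So (6.4) applies if $c_0$ is small enough.

Fix $k$. Let $W_a$ be the contribution to $c_a\cdot\theta$ of the groups not containing $k$. It is independent of $\theta_k$ and centred, and $EW_a^2\le\tau^2\sigma_a^2/L$ by (6.5). With $\Gamma_a(t)=\mu_a(t+\tau c_{a,k})-\mu_a(t-\tau c_{a,k})$, we have
$$E\,\theta_k\mathcal M_k(\theta)=\frac\tau{2L}\sum_ac_{a,k}\,E\Gamma_a(W_a).$$

Since $h_a$ is $K$-Lipschitz, $\|\mu_a'''\|_\infty\le K\sigma_a^{-2}E|Z^2-1|\le K\sigma_a^{-2}$. Hence $\|\Gamma_a''\|_\infty\le2K\tau|c_{a,k}|\sigma_a^{-2}$, and Taylor's formula gives
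$$|E\Gamma_a(W_a)-\Gamma_a(0)|\le K\tau^3|c_{a,k}|/L\le\tau|c_{a,k}|/4.$$

Using $\sum_ac_{a,k}^2\le1$, we obtain
$$E\,\theta_k\mathcal M_k(\theta)\le\frac\tau{2L}\Big(\mathcal M_k(\tau\mathbf 1_k)-\mathcal M_k(-\tau\mathbf 1_k)+\frac\tau4\Big).$$

We sum over $k$ and apply (6.6), where $e^{\tau^2/2}=n^{\varepsilon/2}$:
$$\sum_kE\,\theta_k\mathcal M_k(\theta)\le\frac{D\tau^2}L\Big(\frac18+o(1)\Big).$$

The ratio $\tau^2/L$ is bounded away from zero. Therefore (6.7) gives
$$ER_n(\tilde f,f_\theta)\ge\frac{D\tau^2}{2LN}\ge c\,\rho_n(s,p).$$
This proves Theorem 5.1. •

**Proof of Theorem 5.2.** Conditions (S) and (L) are given by Lemma 4.1. Let $\beta_{j,l}$ denote the coefficients of $f$ at level $j$, over all $q$ and all causes. Lemma 4.3 and orthonormality give

$$R_n(\tilde f^G,f)\le C\sum_{j<J}\min\Big(\frac{2^j}n,\ \sum_l\min\Big(\beta_{j,l}^2,\frac{\ln n}n\Big)\Big)+C\frac{(\ln n)^4}n+C\sum_{j\ge J}\sum_l\beta_{j,l}^2.\tag{6.10}$$

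At $f_0$ only the middle term remains. In general this term is $o(\rho_n(s,p))$.

For $p\ge2$ we have $B^s_{p,r}\subset B^s_{2,r}$, so we may assume $p\le2$. Put $s'=s+1/2-1/p>0$. By (3.2),
$$\sum_l\min\Big(\beta_{j,l}^2,\frac{\ln n}n\Big)\le C\Big(\frac{\ln n}n\Big)^{1-p/2}2^{-jps'}.$$
When $2^j=n\rho_n(s,p)$, this bound and $2^j/n$ are both of order $\rho_n(s,p)$. Summing the two geometric series shows that the first term of (6.10) is at most $C\rho_n(s,p)$.

By (3.2) again, the last term is at most $C2^{-2Js'}\le Cn^{-4s'/3}$. It remains to check that $2s'(2s+1)\ge3s$.

- If $p=2$, this is the condition $s\ge1/4$.
- If $p<2$ and $s\le1$, it follows from $s'\ge1/2$.
- If $p<2$ and $s>1$, it follows from $s'\ge s-1/2$ and $4s^2-1\ge3s$.

This proves Theorem 5.2. •

**Proof of Theorem 5.3.** Let $D=\lfloor(n/\ln n)^{1/(2s+1)}\rfloor$ and $\tau=c_0\sqrt{\ln n}$. Let the $\theta_k$ be independent and equal to $\pm\tau$ with fair signs. For small $c_0$, (6.4) applies.

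Let $\phi_a$ be the density of $\sigma_aZ$. Then $\mu_a'(t)=\int\phi_a(u-t)\,dh_a(u)\ge0$. For $|t|\le\sigma_a$,
$$\phi_a(u-t)+\phi_a(u+t)\ge2e^{-1/2}\phi_a(u)\ge\phi_a(u).$$
Since $|c_{a,k}|\le\sigma_a$, it follows that $c_{a,k}\big(\mu_a(c_{a,k})-\mu_a(-c_{a,k})\big)\ge c_{a,k}^2\mu_a'(0)$. Summing, and using (6.6) with $t=\pm1$, we get

$$\sum_a|c_a|^2\mu_a'(0)\le7Dn^{-\varepsilon}.\tag{6.11}$$

Put $t_n=\frac12\sqrt{\varepsilon\ln n}$, and first let $|t|\le t_n\sigma_a$. If $|u|\le2t_n\sigma_a$, then $\phi_a(u-t)\le n^{\varepsilon/2}\phi_a(u)$. The other values of $u$ satisfy $|u-t|>t_n\sigma_a$, and by (M) they contribute at most $C\sqrt{\ln n}\,e^{-t_n^2/4}$ to $\mu_a'(t)$. Thus, uniformly in $a$,
$$\mu_a'(t)\le n^{\varepsilon/2}\mu_a'(0)+o(1).$$

For $|t|>t_n\sigma_a$, (M) gives $|\mu_a(t)-\mu_a(0)|\le C_1|t|$, where $C_1$ does not depend on $c_0$. So, for every real $t$,
$$t\big(\mu_a(t)-\mu_a(0)\big)\le t^2\big(n^{\varepsilon/2}\mu_a'(0)+o(1)\big)+\frac{C_1t^4}{t_n^2\sigma_a^2}.$$

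We take $t=c_a\cdot\theta$. This variable is centred, has variance $\tau^2|c_a|^2$, and has fourth moment at most $3\tau^4|c_a|^2\sigma_a^2$. By (6.11) and $\sum_a|c_a|^2\le D$,
$$\sum_kE\,\theta_k\mathcal M_k(\theta)=\sum_aE\big[(c_a\cdot\theta)\,\mu_a(c_a\cdot\theta)\big]\le D\tau^2\Big(\frac{12C_1c_0^2}\varepsilon+o(1)\Big).$$

Choose $c_0$ so small that $12C_1c_0^2/\varepsilon\le1/8$. Then (6.7) gives
$$ER_n(\tilde f,f_\theta)\ge\frac{D\tau^2}{2N}\ge c\Big(\frac{\ln n}n\Big)^{2s/(2s+1)}.$$
This proves Theorem 5.3. •

## Appendix

Let $W_1,\dots,W_n$ be i.i.d. and centred, with variance $\sigma^2$, and put $\xi=n^{-1/2}\sum_iW_i$.

**Lemma A.1 (Non-uniform Berry–Esseen inequality)** *If $\sigma>0$, then for an absolute constant $C$ and every real $t$,*
$$|P(\xi\le\sigma t)-P(Z\le t)|\le\frac{C\,E|W_1|^3}{\sigma^3\sqrt n\,(1+|t|)^3}.$$

**Lemma A.2 (Bernstein's inequality)** *If $|W_1|\le H$, then for every $t>0$,*
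$$P(|\xi|\ge t)\le2\exp\Big(-\frac{t^2}{2(\sigma^2+Ht/(3\sqrt n))}\Big).$$

For both results, see Petrov (1995).

**Lemma A.3 (Efron–Stein inequality, bounded differences form)** *If a function of $n$ independent variables changes by at most $H$ when any one variable is changed, then its variance is at most $nH^2/2$.*

See, for instance, Massart (2007).

## References

[1] Alpert, B.K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM Journal on Mathematical Analysis*, **24**, 246-262.

[2] Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics*, **24**, 2524-2535.

[3] Cai, T.T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *The Annals of Statistics*, **27**, 898-924.

[4] Cai, T.T. (2008). On information pooling, adaptability and superefficiency in nonparametric function estimation. *Journal of Multivariate Analysis*, **99**, 421-436.

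[5] Chesneau, C., Dewan, I. and Doosti, H. (2011). Nonparametric estimation of two dimensional continuous-discrete density function by wavelets with an application to competing risks. Preprint isid/ms/2011/18. A revised version appeared in *Statistical Methodology*, **18** (2014), 64-78.

[6] Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *The Annals of Statistics*, **24**, 508-539.

[7] Efromovich, S. (2011). Nonparametric estimation of the anisotropic probability density of mixed variables. *Journal of Multivariate Analysis*, **102**, 468-481.

[8] Hel-Or, Y. and Ben-Artzi, G. (2020). The role of redundant bases and shrinkage functions in image denoising. arXiv:2004.10306.

[9] Hu, L., Zeng, X. and Wang, J. (2018). Wavelet optimal estimations for a two-dimensional continuous-discrete density function over $L^p$ risk. *Journal of Inequalities and Applications*, **2018**, 279.

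[10] Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *Journal of the Royal Statistical Society, Series B*, **70**, 461-493.

[11] Li, Q. and Racine, J.S. (2003). Nonparametric estimation of distributions with categorical and continuous data. *Journal of Multivariate Analysis*, **86**, 266-292.

[12] Massart, P. (2007). *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics, **1896**, Springer.

[13] Norets, A. and Pelenis, J. (2018). Adaptive Bayesian estimation of mixed discrete-continuous distributions under smoothness and sparsity. arXiv:1806.07484.

[14] Petrov, V.V. (1995). *Limit Theorems of Probability Theory*. Clarendon Press, Oxford.

[15] Raphan, M. and Simoncelli, E.P. (2008). Optimal denoising in redundant representations. *IEEE Transactions on Image Processing*, **17**, 1342-1352.
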